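# Degree Sorting for Triangle Listing on Random Graphs: Optimal Transport and the Constant e/2

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive triangle lister pays, for each edge, the smaller of the forward degrees of its endpoints under a vertex order. Finding the cheapest order is NP-hard, and in practice vertices are often sorted by degree. We ask how much this default can lose against the best order chosen after seeing the graph. Consider the erased configuration model with any degree sequence of sum $M$ and maximum $o(\sqrt M)$. We show that, with high probability, the work of ascending degree is at most $e/2+\varepsilon$ times the optimum, plus $C_\varepsilon M$. The constant $e/2$ is best possible. The proof identifies the optimum, up to a factor $1\pm\varepsilon$ and a linear term, with a three-marginal optimal transport problem. We solve this problem for power laws of exponent $7/3<\gamma\le3$, in the limit of large minimum degree and wide degree range. In that regime, ascending degree is asymptotically optimal among all orders exactly when $\gamma\le5/2$, and it loses the full factor $e/2$ at $\gamma=3$. We also show that V-shaped layouts, whose optimality was an open question, can lose a factor arbitrarily close to $e/2$ on suitable bounded degree laws.

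## 1 Introduction

Sorting by degree is a standard preprocessing step in triangle listing [2, 3]. It takes linear time and ignores everything about a vertex except its degree. More elaborate orders do less work on many networks [8, 9], but experiments cannot show how much remains to be gained, because the best order of a large graph is unknown. We bound this gain on random graphs with prescribed degrees.

**Problem.** For an order $\pi$ of the vertices of a simple graph $G=(V,E)$, let $d^+_\pi(v)$ count the neighbors that follow $v$. The *work* of the adaptive lister [14] and its optimum are

$$
\Lambda(\pi)=\sum_{\{u,v\}\in E}\min\{d^+_\pi(u),d^+_\pi(v)\},\qquad \Lambda^*_G=\min_\pi\Lambda(\pi).
$$

Let $(d_v)$ be positive integers with even sum $M$ and maximum $\Delta$. The *erased configuration model* gives $v$ exactly $d_v$ half-edges, pairs all half-edges uniformly at random, deletes loops and merges parallel edges. Throughout, $G$ is drawn from this model, "degree" means the prescribed degree, and

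$$
M\to\infty,\qquad \Delta=o(\sqrt M). \tag{1}
$$

An order is *fixed* if it is chosen before the pairing. Ascending degree with fixed tie-breaking, written $\pi_{\rm asc}$, is an example. The optimum $\Lambda^*_G$ ranges over all orders, including those that depend on the edges. How much larger than $\Lambda^*_G$ can $\Lambda(\pi_{\rm asc})$ be?

**Prior work and open questions.** Mirsohi, Gorgi and Hajihashemi [9] prove that computing $\Lambda^*_G$ is NP-hard. For bounded degrees they find the limiting work of *degree-based* orders, which arrange fractions of degree classes in blocks. Their numerical search finds V-shaped layouts that save 8.7–21.4% over ascending degree. On random cubic graphs they show that degree-based orders lose a factor of at least $2.43$. They leave open whether V-shaped layouts are optimal and what degree-based orders lose on heavy-tailed graphs.

**Our results.** All statements assume (1) and hold with high probability (w.h.p.). Here $C_\varepsilon$ depends only on $\varepsilon$, and not on the degrees.

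1. **The optimum.** Up to a factor $1\pm\varepsilon$ and an additive $C_\varepsilon M$, the optimum is $M$ times the value of a transport problem. A fixed order attains it to the same accuracy (Theorem 2).
2. **The price of sorting.** We have $\Lambda(\pi_{\rm asc})\le(e/2+\varepsilon)\Lambda^*_G+C_\varepsilon M$, and $e/2$ cannot be lowered. When the work is superlinear, no order saves more than a fraction $1-2/e+o(1)$ of it, about 26.4% (Theorem 3, Corollary 4).
3. **Power laws.** For exponents $7/3<\gamma\le3$, in the limit of large minimum degree and wide degree range, the optimum has a closed form with a transition at $\gamma=5/2$ (Theorem 5).
4. **V-shaped layouts.** On suitable bounded laws, every fixed V-shaped order loses nearly $e/2$. Such orders are also suboptimal for power laws on $[2,K]$ when $2<\gamma<7/3$ and $K$ is large (Theorem 6).

The linear term is necessary, as the cubic case shows. It has the same order as the time needed to read the graph.

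## 2 Related Work

**Ordered listing.** Degree order is optimal for a merge-based lister, whose cost is linear in the forward degrees [1]. Berry et al. [2] bound the expected cost of degree-ordered listing in the erased configuration model and show that it is linear for power laws with $\gamma>7/3$. Xiao, Cui, Cline and Loguinov [13] obtain exact limits for non-adaptive listers and optimize over orders defined by degree ranks. Their analysis and that of [9] are the closest to ours. Our lower bound covers the adaptive cost and holds for all orders simultaneously.

**Transport with product cost.** The least expected product of uniform random variables was found by Wang and Wang [11]. Gladkov and Zimin [5] construct an explicit optimal plan for three such variables. The survey [10] records that no formula is known for general marginals. We borrow from this literature the idea of taking logarithms and seeking a coupling with constant sum. To our knowledge, the connection with vertex orders, the inequality with constant $e/2$, and our power-law couplings are new.

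## 3 The Work on Random Graphs

We start from a symmetric form of the sorting argument in [9, Theorem 2]. For $x\in\mathbb R^V$, put $F(x)=\sum_{\{u,v\}\in E}\min(x_u,x_v)$.

**Proposition 1 (Two orders).** *For every graph and every $x$, $F(x)=\min_\sigma\langle x,d^+_\sigma\rangle$. Hence $\Lambda^*_G=\min_{\pi,\sigma}\langle d^+_\pi,d^+_\sigma\rangle$.*

Indeed, $\langle x,d^+_\sigma\rangle$ charges each edge the value of $x$ at its earlier endpoint. Sorting by ascending $x$ makes this the smaller value on every edge.

### 3.1 Profiles

Given $\pi$, cut $(0,1]$ into intervals $I_v$ of length $d_v/M$, placed in reverse order, so that the last vertex is next to $0$. The *profile* $w_\pi$ equals $d_v$ on $I_v$. We write $w$ for the profile of $\pi_{\rm asc}$, which is nonincreasing.

For $f\ge0$ on $(0,1]$ with $\|f\|=\int s^2|f(s)|\,ds<\infty$, define

$$
A(f)=\frac12\iint\min\{sf(s),tf(t)\}\,ds\,dt, \tag{2}
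$$

$$
\Phi(f)=\inf\ \mathbb E[f(S)\,U_1U_2]. \tag{3}
$$

The infimum is over all couplings of three uniform variables $S,U_1,U_2$ on $(0,1)$. It depends only on the law of $f(S)$.

The variable $w(S)$ is the degree of the vertex at a random half-edge. If a fraction $U_i$ of all half-edges follows this vertex in the $i$-th order, its forward degree in that order is about $w(S)U_i$. Thus (3) is the continuous counterpart of Proposition 1.

### 3.2 The transport formula

**Theorem 2 (Transport formula).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following hold under (1).*

*(a) W.h.p.,*
$$
(1-\varepsilon)\Phi(w)-C_\varepsilon\ \le\ \Lambda^*_G/M\ \le\ \Phi(w)+1 .
$$
*The upper bound is achieved by a fixed order.*

*(b) For each fixed order $\pi$, w.h.p.,*
$$
(1-\varepsilon)A(w_\pi)-C_\varepsilon\ \le\ \Lambda(\pi)/M\ \le\ A(w_\pi)+1 .
$$

*Proof idea.* No vertex set spans much less than its expected number of edges, once each vertex is allowed a slack logarithmic in its degree. We apply this twice, once for each order in Proposition 1. Jensen's inequality bounds the total slack in terms of $\log\Phi(w)$, which makes the error uniform over degree sequences (Appendix B).

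## 4 The Price of Sorting by Degree

By Theorem 2, our question reduces to comparing $A$ with $\Phi$ on nonincreasing functions.

**Theorem 3 (Sharp inequality).** *Every nonincreasing $f\ge0$ on $(0,1]$ with $\|f\|<\infty$ satisfies*
$$
\Phi(f)\le A(f)\le\frac e2\,\Phi(f).
$$
*The second inequality is an equality for $f(s)=1/s$.*

*Proof idea.* A concave majorant splits $(0,1]$ into blocks, and each block contributes a geometric mean to a lower bound on $\Phi$. On a block, the function $sf(s)$ may fall abruptly but can rise at most linearly. This yields a differential inequality for its distribution function, which integrates to the constant $e/2$ (Appendix C).

**Corollary 4 (Degree sorting against all orders).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, under (1), w.h.p.*
$$
\Lambda(\pi_{\rm asc})\le\Big(\frac e2+\varepsilon\Big)\Lambda^*_G+C_\varepsilon M .
$$
*The statement is false for every constant smaller than $e/2$, even if only bounded degree sequences are considered.*

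The bound follows from Theorems 2 and 3. Sharpness is the case $\gamma=3$ of Theorem 5 below, with $k$ large enough to absorb the linear term.

## 5 Power Laws and V-Shaped Layouts

For a degree law $p$ of finite support, a *graph with law $p$* has bounded degrees whose empirical law tends to $p$. Conditioning on the degrees shows that this includes the i.i.d. model of [9]. Let $\mathrm{PL}_\gamma[k,K]$ be the law $p_j\propto j^{-\gamma}$ on $\{k,\dots,K\}$.

**Theorem 5 (Power laws).** *Let $7/3<\gamma\le3$, $\theta=1/(\gamma-2)$ and $f_\theta(s)=s^{-\theta}$. Then*
$$
A(f_\theta)=\frac1{3-\theta},\qquad
\Phi(f_\theta)=\begin{cases}1/(3-\theta),&7/3<\gamma\le5/2,\\ e^{\theta-2},&5/2\le\gamma\le3.\end{cases}
$$
*Given $\varepsilon>0$, let $k$ and $K/k$ be large enough. On graphs with law $\mathrm{PL}_\gamma[k,K]$, the ratios $\Lambda(\pi_{\rm asc})/(kM)$ and $\Lambda^*_G/(kM)$ are then w.h.p. within $\varepsilon$ of $A(f_\theta)$ and $\Phi(f_\theta)$, respectively.*

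For $\gamma\ge5/2$, the proof constructs a coupling under which the product in (3) is constant (Appendix D). Table 1 evaluates the formulas.

*Table 1. Limiting work divided by $kM$.*

| $\gamma$ | Ascending degree | Optimum | Reduction |
|---|---|---|---|
| 2.4 | 2.000 | 2.000 | 0% |
| 2.5 | 1.000 | 1.000 | 0% |
| 2.6 | 0.750 | 0.717 | 4.5% |
| 2.8 | 0.571 | 0.472 | 17.3% |
| 3.0 | 0.500 | 0.368 | 26.4% |

An order is *V-shaped* if the degrees along it are first nonincreasing and then nondecreasing. Ascending degree and the Split order of [8] are examples.

**Theorem 6 (V-shapes are not optimal).**

*(a) For every $\varepsilon>0$ there is a law of finite support on whose graphs each fixed V-shaped order $\pi$ has $\Lambda(\pi)\ge(e/2-\varepsilon)\Lambda^*_G$ w.h.p.*

*(b) For every $2<\gamma<7/3$ there is $\rho_\gamma>1$ with the following property. For all large $K$, on graphs with law $\mathrm{PL}_\gamma[2,K]$, each fixed V-shaped order $\pi$ has $\Lambda(\pi)\ge\rho_\gamma\Lambda^*_G$ w.h.p.*

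*In both parts, $\Lambda^*_G$ can be replaced by the work of a suitable degree-based order.*

*Proof idea.* In these laws the work is dominated by hubs that own a small fraction of the half-edges. Moving a substantial part of them to the front is too expensive, so a V-shaped order must list them essentially by ascending degree. A better order puts the other vertices first and rearranges the hubs among themselves (Appendix D).

**Consequences.** In part (b), $\Phi(w)$ has order $K^{7-3\gamma}$. By Theorem 2 and the last paragraph of Appendix B, the ratio between the best degree-based work and the optimum therefore tends to $1$ as $K\to\infty$. For these heavy tails, degree information is asymptotically sufficient, although V-shapes are not.

## 6 Conclusion

Under (1), and up to a linear term, optimal vertex ordering is asymptotically a transport problem for the degree law. Sorting by degree solves this problem within the factor $e/2$, and the power law of exponent $3$ is a worst case.

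**Limitations.** The results concern the configuration model with $\Delta=o(\sqrt M)$, and they measure work rather than wall-clock time. They say little when the work per edge is small. In particular, they do not decide whether the layouts found in [9] for degrees in $[2,100]$ are optimal.

**Future directions.** We have no closed form for the optimum when $\gamma>3$ or $\gamma<7/3$. We also do not know whether the constant $e/2$ survives when degrees exceed $\sqrt M$.

## Appendix A: Profiles

To rescale profiles, we extend the definitions to $f\ge0$ on $(0,\infty)$ with $\|f\|<\infty$. Formula (2) is unchanged. A *plan* is a measure $\nu$ on triples $(s,u_1,u_2)\in(0,\infty)\times[0,\infty]^2$ whose first marginal is Lebesgue measure and which satisfies $\nu\{u_i\le a\}\le a$ for $i=1,2$ and all $a\ge0$. Put
$$
\Phi(f)=\inf_\nu\int f(s)\,u_1u_2\,d\nu ,
$$
with $0\cdot\infty=0$.

This agrees with (3) when $f$ vanishes outside $(0,1]$. A coupling extends to a plan by setting $u_1=u_2=s$ for $s>1$. Conversely, restrict a plan to $s\le1$. Each $u_i$ then stochastically dominates a uniform variable, so it can be lowered to one.

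**Lemma 7.** *(a) Let $x(s)=sf(s)$, let $x^*$ be its nonincreasing rearrangement, and let $\ell(y)=|\{x>y\}|$. Then*
$$
A(f)=\frac12\int_0^\infty\ell(y)^2\,dy=\int_0^\infty s\,x^*(s)\,ds=\min_\nu\int x(s)\,u_2\,d\nu .
$$
*In particular, $\Phi(f)\le A(f)$.*

*(b) Both $A$ and $\Phi$ are monotone in $f$ and continuous for $\|\cdot\|$. Replacing $f(s)$ by $Kf(s/\tau)$ multiplies them by $K\tau^3$.*

*Proof.* (a) The first two equalities follow by integrating over level sets. In any plan, the integral of $u_2$ over a set of measure $\ell$ is at least $\ell^2/2$. Equality holds on all the sets $\{x>y\}$ when $u_2$ ranks the points by decreasing $x$. Taking also $u_1=s$ gives $\Phi\le A$.

(b) Monotonicity and scaling are immediate. For $0<\eta<1$, replacing each $u_i$ by $\min\{u_i/(1-\eta),\,s/\eta\}$ turns a plan into a plan. Hence
$$
\Phi(g)\le(1-\eta)^{-2}\Phi(f)+\eta^{-2}\|f-g\|,
$$
which gives continuity. For $A$, modify only $u_2$. ∎

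## Appendix B: The Transport Formula

Fix $0<\eta\le1/8$. For $B\subseteq V$ put
$$
d(B)=\sum_{v\in B}d_v,\qquad \mu(B)=\frac{d(B)^2}{2M},\qquad b_v=\frac{1+\log d_v}{\eta},\qquad b(B)=\sum_{v\in B}b_v .
$$

**Lemma 8 (No sparse sets).** *Under (1), for large $M$, with probability at least $1-3Me^{-(\log M)^2/8}$ every $B\subseteq V$ satisfies*
$$
|E(B)|\ge(1-2\eta)\mu(B)-2b(B).
$$

*Proof.* Let $B$ be an inclusion-minimal violating set. Write $D=d(B)$, $t=D/M$ and $\mu=\mu(B)=Mt^2/2$. Deleting $v$ lowers $\mu$ by at most $td_v$, so minimality gives
$$
td_v>2b_v\qquad\text{for all }v\in B. \tag{4}
$$
Call a nonempty set satisfying (4) a *candidate*. This property does not depend on the pairing. Since $(1+\log z)/z$ decreases for $z\ge1$, and $\Delta\le\sqrt M$, every candidate has
$$
D\Delta\ge M,\qquad t\ge\frac{\log M}{\eta\sqrt M},\qquad \eta^2\mu\ge\tfrac12(\log M)^2 .
$$

*Internal pairs.* Fix a candidate, and let $X$ count the pairs with both half-edges in $B$. Then $\mathbb EX=D(D-1)/(2(M-1))\ge\mu-\frac12$.

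Generate the pairing by shuffling the half-edges and joining positions $2i-1$ and $2i$. The indicators that a position holds a half-edge of $B$ are negatively associated, and so are increasing functions of disjoint groups of them [7]. Therefore $\mathbb Ee^{-\eta X}\le\exp(-(\eta-\eta^2/2)\mathbb EX)$, and
$$
\Pr[X\le(1-\eta)\mu-b(B)]\le2e^{-\eta^2\mu/2-\eta b(B)}. \tag{5}
$$

*Erased pairs.* Given $X$, the internal pairs form a uniform matching of size $X$ on the $D$ half-edges of $B$. Reveal $\min\{X,\lceil(1-\eta)\mu\rceil\}$ of them in random order. Let $Y$ count those that form a loop or repeat an earlier edge.

Before each step at least $D-2(1-\eta)\mu\ge\eta D$ half-edges are unused, so the next pair is uniform among at least $\eta^2D^2/4$ choices. At most $D\Delta/2+\mu\Delta^2\le D^2\Delta^2/M$ of these contribute to $Y$. Each step thus contributes with conditional probability at most $4\Delta^2/(\eta^2M)=o(1)$. For large $M$ this gives $\mathbb Ee^Y\le e^{\eta\mu/2}$, whence
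$$
\Pr[Y\ge\eta\mu+b(B)]\le e^{-\eta^2\mu/2-\eta b(B)}. \tag{6}
$$
If neither event in (5) and (6) occurs, $B$ satisfies the claimed inequality.

*Union bound.* Fix $D$. By (4), candidates with $d(B)=D$ use only vertices with $d_v\ge2/(\eta t)$. Summing over these candidates,
$$
\sum_Be^{-\eta b(B)}\le\prod_{v:\,d_v\ge2/(\eta t)}\Big(1+\frac1{ed_v}\Big)\le\exp\Big(\frac{\eta^2t^2}{4e}\sum_vd_v\Big)\le e^{\eta^2\mu/4}.
$$
So each of the at most $M$ values of $D$ contributes failure probability at most $3e^{-\eta^2\mu/4}\le3e^{-(\log M)^2/8}$. ∎

**Concentration.** We use the switching inequality [12, Theorem 2.19]. Suppose that a function of a uniform pairing of $M$ points changes by at most $c$ when two pairs are re-paired. Then it deviates from its mean by $z$ or more with probability at most $2\exp(-z^2/(Mc^2))$.

For a fixed order, inserting or deleting an edge changes one forward degree by one, and so changes $\Lambda$ by at most $2\Delta$. We may therefore take $c=8\Delta$. By (1), each fixed order has
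$$
\Lambda(\pi)=\mathbb E\Lambda(\pi)+o(M)\quad\text{w.h.p.} \tag{7}
$$

**Theorem 2, upper bounds.** Take a coupling $(S,U_1,U_2)$, and let $J$ be the vertex with $S\in I_J$. Each vertex $v$ independently draws keys $(k_v,k'_v)$ from the law of $(U_1,U_2)$ given $J=v$. Let $\sigma$ and $\sigma'$ sort by descending first and second key. Ties have probability zero, and
$$
\sum_ad_a\Pr[k_a<z]=\sum_ad_a\Pr[k'_a<z]=Mz\qquad(0\le z\le1).
$$

By Proposition 1, $\Lambda(\sigma)\le\langle d^+_\sigma,d^+_{\sigma'}\rangle$. The right side counts triples $(v,a,a')$ in which $a$ and $a'$ are neighbors of $v$ with $k_a<k_v$ and $k'_{a'}<k'_v$. At most $M/2$ triples have $a=a'$. For $a\ne a'$, both edges are present with probability at most $d_v^2d_ad_{a'}/((M-1)(M-3))$. Hence
$$
\mathbb E\Lambda(\sigma)\le\frac M2+\frac{M^2}{(M-1)(M-3)}\sum_vd_v^2\,\mathbb E[k_vk'_v]=\frac M2+M\,\mathbb E[d_JU_1U_2]+O(\Delta).
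$$

For (a), take a coupling within $1/4$ of the infimum, fix keys for which the conditional expectation obeys this bound, and apply (7). For (b), lay out the intervals according to $\pi$, take $U_1=S$, and let $U_2$ attain the minimum in Lemma 7(a). Then $\sigma=\pi$ and $\mathbb E[d_JU_1U_2]=A(w_\pi)$, so (7) applies again.

**Theorem 2(a), lower bound.** For $x\ge0$ put
$$
\bar F(x)=\frac1{2M}\sum_{u,v\in V}d_ud_v\min(x_u,x_v).
$$
Integrating Lemma 8 over the level sets of $x$ gives, for all $x\ge0$ simultaneously,
$$
F(x)\ge(1-2\eta)\bar F(x)-2\langle b,x\rangle . \tag{8}
$$

Let $\Pr[J=v]=d_v/M$. Lay out intervals of lengths $d_v/M$ from $0$ in order of descending $x_v$, and let $U$ be uniform on the interval of $J$. Then $U$ is uniform on $(0,1)$, and integrating over level sets gives $\bar F(x)=M\,\mathbb E[x_JU]$.

Now take any order $\pi$, and let $x=d^+_\pi$. Let $U_1$ be the variable just constructed for $x$, and put $y_v=d_v\,\mathbb E[U_1\mid J=v]$. Let $U_2$ be the corresponding variable for $y$, independent of $U_1$ given $J$. Using Proposition 1,
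$$
\bar F(x)=\langle y,d^+_\pi\rangle\ge F(y),\qquad \bar F(y)=M\,\mathbb E[d_JU_1U_2]\ge M\Phi(w).
$$
Since $x_v,y_v\le d_v$, two applications of (8) give
$$
\Lambda(\pi)\ge(1-2\eta)^2M\Phi(w)-4\langle b,d\rangle .
$$

Jensen's inequality gives $\log\Phi(w)\ge\mathbb E\log d_J-2$. Also $\log z\le\eta^2z+\log\eta^{-2}$ for $z>0$. Therefore
$$
\frac{\langle b,d\rangle}M=\frac{1+\mathbb E\log d_J}\eta\le\frac{3+\log\Phi(w)}\eta\le\eta\,\Phi(w)+O_\eta(1). \tag{9}
$$
Thus every order has $\Lambda(\pi)/M\ge(1-8\eta)\Phi(w)-O_\eta(1)$. We may assume $\varepsilon\le1$ and take $\eta=\varepsilon/8$.

**Theorem 2(b), lower bound.** Let $\pi$ be fixed and $x=d^+_\pi$. Let $L_v$ be the total degree of the vertices after $v$, and put $\bar x_v=d_vL_v/M$. Let $X_v$ count the half-edges of $v$ paired with later vertices. Then
$$
\mathbb EX_v=\frac{d_vL_v}{M-1}\ge\bar x_v,\qquad \operatorname{Var}X_v\le\mathbb EX_v+\frac{2(\mathbb EX_v)^2}{M-3}\le2\,\mathbb EX_v .
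$$
Counting pairs of parallel edges gives $\mathbb E(X_v-x_v)\le\Delta^2\,\mathbb EX_v/(M-3)$. If $\bar x_v>0$, the inequalities of Chebyshev and Markov now yield
$$
\Pr[x_v<(1-2\eta)\bar x_v]\le\frac2{\eta^2\bar x_v}+o(1),
$$
uniformly in $v$. For large $M$ and all $u,v$, it follows that
$$
\mathbb E\min(x_u,x_v)\ge(1-3\eta)\min(\bar x_u,\bar x_v)-4/\eta^2 .
$$

On $I_v$ we have $sw_\pi(s)\le\bar x_v+1$. Hence $\mathbb E\bar F(x)/M\ge(1-3\eta)A(w_\pi)-O_\eta(1)$.

Take expectations in (8). The event on which Lemma 8 fails costs $o(1)$, because $\bar F(x)\le M\Delta$. By (9) and $\Phi(w)=\Phi(w_\pi)\le A(w_\pi)$,
$$
\mathbb E\Lambda(\pi)/M\ge(1-7\eta)A(w_\pi)-O_\eta(1).
$$
Now apply (7). ∎

**Degree-based orders.** Fix a law with maximum degree $K$ and limiting profile $f$, and take a nearly optimal coupling in (3). Cut $(0,1]$ into $N$ equal intervals $I$. Inside each, place one block for every degree $j$, of length $\Pr[f(S)=j,\ U_1\in I]$. This defines a degree-based order $\pi$ in the sense of [9].

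The construction moves $U_1$ by at most $1/N$, so $A(w_\pi)\le\mathbb E[f(S)U_1U_2]+K/N+o(1)$. For large $N$, Theorem 2(b) gives $\Lambda(\pi)\le M(\Phi(w)+2)$ w.h.p.

## Appendix C: The Constant e/2

**Lemma 9.** *Let $x:(0,1]\to(0,\infty)$ be bounded, with $x(s)/s$ nonincreasing. Suppose that*
$$
\int_0^t\log x(s)\,ds\le-t\log t\qquad(0<t\le1).
$$
*Then $\int_0^1s\,x^*(s)\,ds\le\frac12$.*

*Proof.* Put $\ell(y)=|\{x>y\}|$ and
$$
H(y)=\int_0^1\log_+\frac{x(s)}y\,ds=\int_y^\infty\frac{\ell(z)}z\,dz .
$$
By Lemma 7(a), we must show that $\int_0^\infty\ell^2\le1$. We first prove
$$
H(y)+\ell(y)\le\begin{cases}1-\log y,&y\le1,\\ 1/y,&y\ge1.\end{cases} \tag{10}
$$
This is trivial if $\ell(y)=0$. Otherwise let $t=\sup\{s:x(s)>y\}$. For $0<r\le1$ put $B_r=\{s<t:x(s)\le ry\}$, so that $|B_1|=t-\ell(y)$.

Let $s\in B_r$, and choose $s'\in(s,t]$ with $x(s')>y$. Since $x(s')\le rys'/s$, we have $s/r<s'\le t$. Also $x(s/r)\le x(s)/r\le y$. Thus $s/r\in B_1$, which proves $|B_r|\le r|B_1|$. Consequently
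$$
\int_0^t\log_+\frac y{x(s)}\,ds=\int_0^1|B_r|\,\frac{dr}r\le t-\ell(y).
$$
Together with the hypothesis, this gives
$$
H(y)-t+\ell(y)\le\int_0^t\log\frac{x(s)}y\,ds\le-t\log(ty).
$$
Maximizing $t-t\log(ty)$ over $0<t\le1$ proves (10).

Let $h=H(1)$. The function $H$ is locally Lipschitz, with $H'=-\ell/y$ almost everywhere. For $y\ge1$, (10) gives $\ell\le(1-H)/y$, so $\ell^2\le-(1-H)H'$. Hence
$$
\int_1^\infty\ell^2\le h-\frac{h^2}2 .
$$

For $y\le1$, put $Q=1-\log y-H$. Then $Q\ge\ell\ge0$ and $yQ'=\ell-1$, so
$$
\frac{d}{dy}\,\frac{y(1+Q^2)}2=\frac{(1-Q)^2}2+Q\ell\ \ge\ \ell^2 .
$$
Since $0\le Q\le1-\log y$, the boundary term at $0$ vanishes. Hence
$$
\int_0^1\ell^2\le\frac{1+(1-h)^2}2=1-h+\frac{h^2}2 .
$$
The two bounds add up to $1$. ∎

**A lower bound on $\Phi$.** Let $f>0$, and let $c>0$ be nonincreasing on $(0,1]$. In any coupling, the rearrangement inequality [6] gives $\mathbb E[c(S)\log U_i]\ge\int_0^1c(s)\log s\,ds$. Apply $z\ge c\,(1+\log(z/c))$ to $z=f(S)U_1U_2$ and $c=c(S)$. Provided that $c\log s$ and $c\log(f/c)$ are integrable, we obtain
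$$
\Phi(f)\ge\int_0^1c(s)\Big(1+\log\frac{s^2f(s)}{c(s)}\Big)ds. \tag{11}
$$

**Theorem 3.** By Lemma 7, it suffices to prove $A\le\frac e2\Phi$ when $f$ is a positive nonincreasing function with finitely many steps. Put $x(s)=sf(s)$.

*Blocks.* The function $t\mapsto\int_0^t\log(s^2f(s))\,ds$ is convex on each step. Its least concave majorant on $[0,1]$ is therefore piecewise linear, and agrees with it at the breakpoints. Write the slope of the majorant as $\log c(s)$. Then $c$ is nonincreasing. On each block $(t_0,t_1]$ where $c$ is constant,
$$
\int_{t_0}^t\log\frac{s\,x(s)}c\,ds\le0\qquad(t_0<t\le t_1), \tag{12}
$$
with equality at $t=t_1$. By (11), $\Phi(f)\ge\int_0^1c$.

Rank the points of each block, within that block, by decreasing $x$. By Lemma 7(a), it remains to show for each block that
$$
\int_{t_0}^{t_1}s\,x^\circ(s)\,ds\le\frac e2\,c\,(t_1-t_0),
$$
where $x^\circ$ is the nonincreasing rearrangement of $x$ on the block.

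*One block.* Replace $x(s)$ by $t_1x(t_1s)/(ec)$, and put $a=t_0/t_1$. Then (12) becomes $\int_a^t\log(es\,x(s))\,ds\le0$ for $a<t\le1$, and the goal becomes
$$
\int_a^1s\,x^\circ(s)\,ds\le\frac{1-a}2 .
$$
If $a=0$, this is Lemma 9, because $\int_0^t\log(es)\,ds=t\log t$.

Suppose that $a>0$. For $a<s\le t$ we have $x(s)\ge s\,x(t)/t$. By concavity, the mean of $\log s$ over $[a,t]$ is at least $\frac12\log(at)$. The rescaled (12) therefore gives $\log(ea\,x(t))\le0$, so $x<1/a$ on $(a,1]$.

Redefine $x$ to equal $1/a$ on $(0,a]$. Then $x(s)/s$ is nonincreasing on $(0,1]$. For $t\le a$ we have $\int_0^t\log(es/a)\,ds=t\log(t/a)\le0$, with equality at $t=a$. So Lemma 9 applies. The rearrangement $x^*$ consists of the constant $1/a$ followed by $x^\circ$, and hence
$$
\frac a2+\int_a^1s\,x^\circ(s)\,ds\le\frac12 .
$$
This proves the inequality. Equality for $f(s)=1/s$ is the case $\theta=1$ of Theorem 5, whose proof below uses only (11) from this appendix. ∎

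## Appendix D: Power Laws and V-Shapes

**Theorem 5.** Here $1\le\theta<3$. The function $sf_\theta(s)$ is nonincreasing, so Lemma 7(a) gives $A(f_\theta)=\int_0^1s^{2-\theta}ds=1/(3-\theta)$. For $\theta\ge2$, (11) with $c(s)=s^{2-\theta}$ shows that $\Phi(f_\theta)$ has the same value.

Let $1\le\theta<2$. Jensen's inequality gives $\Phi(f_\theta)\ge e^{\theta-2}$. We construct standard exponential variables $Y_1,Y_2$ such that $Y_1+Y_2-(2-\theta)$ is exponential with mean $\theta$. Then
$$
U_i=e^{-Y_i},\qquad S=e^{-(Y_1+Y_2-2+\theta)/\theta}
$$
are uniform and satisfy $S^{-\theta}U_1U_2=e^{\theta-2}$, which matches the lower bound.

*The case $\theta=1$.* Let $R$ have density $2r$ on $[0,1]$, and let $\xi$ be an independent standard exponential. On $z\ge0$, the densities of $R+\xi$ and $1-R$ are
$$
2e^{-z}-2(1-z)_+\qquad\text{and}\qquad2(1-z)_+ .
$$
Let $(X_1,X_2)$ be these two variables in random order. Each $X_i$ has density $e^{-z}$, and $X_1+X_2=1+\xi$. Take $Y_i=X_i$.

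*The case $1<\theta<2$.* We use the self-decomposability of the exponential law [4]. Let $0<\alpha\le\beta$, and let $Z$ be zero with probability $\alpha/\beta$ and otherwise exponential with mean $\beta$. Adding an independent exponential of mean $\alpha$ to $Z$ gives an exponential of mean $\beta$, as one checks by multiplying Laplace transforms.

Run a Markov chain on $\{1,2\}$ from a uniform start, with switching rate $\rho$ and killing rate $\kappa=1/\theta$. Let $T_i$ be the total time spent in state $i$. Then $T_1+T_2$ is exponential with mean $\theta$.

Given that state $i$ is visited, $T_i$ is exponential with rate $\kappa+\rho\kappa/(\kappa+\rho)$, the rate of leaving $i$ forever. Since $\kappa<1<2\kappa$, we can choose $\rho$ to make this rate $1$. By symmetry $\mathbb ET_i=\theta/2$, so state $i$ is visited with probability $\theta/2$.

Put $\lambda=2-\theta$, and let $\chi$ be Bernoulli with mean $1-\lambda/\theta$. Take $\chi$, the chain and the pair $(X_1,X_2)$ independent, and set
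$$
Y_i=\lambda X_i+\chi T_i .
$$
The variable $\chi T_i$ is standard exponential with probability $(1-\lambda/\theta)\theta/2=1-\lambda$, and zero otherwise. So $Y_i$ is standard exponential. Likewise,
$$
Y_1+Y_2-\lambda=\lambda\xi+\chi(T_1+T_2)
$$
is exponential with mean $\theta$, as required.

*Discrete laws.* Let $W$ be the size-biased degree for $\mathrm{PL}_\gamma[k,K]$, and let $k\to\infty$ and $K/k\to\infty$. For $y\ge1$, the tail $\Pr[W\ge yk]$ tends to $y^{2-\gamma}$ and is uniformly $O(y^{2-\gamma})$. So the limiting profile divided by $k$ tends to $f_\theta$ pointwise and is $O(s^{-\theta})$. Since $\theta<3$, it converges in $\|\cdot\|$. Lemma 7(b) and Theorem 2 finish the proof. ∎

**Lemma 10 (Rare hubs).** *Let $g\ne0$ be nonnegative and nonincreasing on $(0,\infty)$, with $\|g\|<\infty$. Consider degree sequences and scales $K,\tau>0$ such that $\tau\to0$ and $\|w(\tau\,\cdot)/K-g\|\to0$, where $w$ is extended by zero. Then any V-shaped orders $\pi$ satisfy*
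$$
\liminf\frac{A(w_\pi)}{K\tau^3}\ge A(g).
$$

*Proof.* We first show that, for $0<\beta<t\le\frac12$,
$$
A(w_\pi)\ge\min\Big\{\tfrac14\beta^2w(t),\ A\big(w(\cdot+\beta)\,\mathbf 1_{(0,t-\beta)}\big)\Big\}. \tag{13}
$$
If $w_\pi\ge w(t)$ throughout $(1-\beta,1]$, that interval alone contributes the first term to (2).

Otherwise pick $s_1\in(1-\beta,1]$ with $w_\pi(s_1)<w(t)$. Suppose that $w_\pi(s)<y:=w(s+\beta)$ for some $s<t-\beta$. Since $y\ge w(t)$ and $\pi$ is V-shaped, $w_\pi<y$ on all of $[s,s_1]$. Then
$$
|\{w_\pi\ge y\}|<s+\beta\le|\{w\ge y\}|,
$$
which is impossible because $w_\pi$ is a rearrangement of $w$. So $w_\pi(s)\ge w(s+\beta)$ on $(0,t-\beta)$, and (13) follows.

Take $t=L\tau$ and $\beta=\delta\tau$, where $0<\delta<L$ and $g$ is positive and continuous at $L$. By monotonicity and convergence in norm, $w(L\tau)/K\to g(L)$. After division by $K\tau^3$, the first term of (13) tends to infinity. The second tends to $A(g(\cdot+\delta)\mathbf 1_{(0,L-\delta)})$ by Lemma 7(b). Let $\delta\to0$, let $L$ increase to the end of the support of $g$, and use monotone convergence in (2). ∎

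**Theorem 6.** We exhibit laws, indexed by $K$, whose profiles satisfy the hypotheses of Lemma 10 with $K\tau^3\to\infty$. The number of vertices tends to infinity first, and then $K$.

For such laws, Lemma 7(b) gives $\Phi(w)=(\Phi(g)+o(1))K\tau^3$. By the end of Appendix B, some degree-based order has work at most $M(\Phi(w)+2)$. By Theorem 2(b) and Lemma 10, each fixed V-shaped order has work at least $(A(g)-o(1))MK\tau^3$. So it suffices to evaluate $A(g)/\Phi(g)$.

(a) Put $\tau=K^{-1/4}$. Take the law whose profile is $\min\{\lceil K\tau/s\rceil,K^2\}$ on $(0,\tau]$ and $1$ on $(\tau,1]$. Such a law exists, because size-biasing is a bijection on finitely supported laws on the positive integers.

Here $K\tau^3=K^{1/4}$. The rescaled profile converges in norm to $g(s)=s^{-1}\mathbf 1_{(0,1]}(s)$, since it is dominated by $2/s$ on $(0,1]$ and its remaining part has norm at most $1/(K\tau^3)$. By Theorem 5, $A(g)/\Phi(g)=e/2$.

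(b) Put $\theta=1/(\gamma-2)>3$ and
$$
\tau=\frac{K^{2-\gamma}}{(\gamma-2)\sum_{j\ge2}j^{1-\gamma}} .
$$
Then $K\tau^3$ has order $K^{7-3\gamma}$, which tends to infinity. For $0<y<1$, the size-biased degree $W$ satisfies $\Pr[W\ge yK]/\tau\to y^{2-\gamma}-1$. Also $\Pr[W\ge j]=O(j^{2-\gamma})$, uniformly in $K$. So the rescaled profile tends to $g(s)=(1+s)^{-\theta}$ and is $O(\min\{1,s^{-\theta}\})$. It therefore converges in norm.

We have $\Phi(g)\ge\Phi(g\mathbf 1_{(0,1]})>0$ by Jensen's inequality. It remains to show that $\Phi(g)<A(g)$.

The function $x(s)=sg(s)$ increases strictly up to $s_0=1/(\theta-1)$ and then decreases strictly to zero. Hence $u_2(s)=|\{x>x(s)\}|$ is continuous and vanishes only at $s_0$. By Lemma 7(a), the plan with this $u_2$ and with $u_1=s$ has cost $A(g)$.

Exchange the values of $u_1$ on $[s_0,s_0+\delta]$ and $[s_0+1,s_0+1+\delta]$ by translation. With $q=gu_2$, the cost changes by
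$$
\int_0^\delta\big(q(s_0+r)-q(s_0+1+r)\big)\,dr .
$$
This is negative for small $\delta$, because $q(s_0)=0<q(s_0+1)$. Any $\rho_\gamma$ strictly between $1$ and $A(g)/\Phi(g)$ now has the required property. ∎
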